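# Probably Approximately Correct Optimal Stable Matching in Large Random Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

How many matchings must a platform sample to learn the optimal stable matching of a typical large market? We answer this question for markets with $n$ agents on each side and independent random utilities, unknown on both sides. For every $\varepsilon\in[0,1/2]$, finding the partners of all but $\varepsilon n$ players takes
$$\widetilde\Theta\big(\min\{n^2/\varepsilon^4,\ n^4\}\big)$$
matchings. The lower bound applies to algorithms that know the distribution of the market and only need to succeed on average. The upper bound is attained by an elimination algorithm that is correct with the prescribed confidence on *every* instance. It stops on an approximate form of **pervasive stable matching**. The analysis rests on a structural theorem: long before partial preferences determine the optimal stable matching, all of their completions have nearly the same one.

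## 1 Introduction

In many matching markets, agents discover their preferences only by being matched. A platform can try matchings, observe noisy rewards, and eventually recommend the stable matching that is optimal for one side (Gale and Shapley, 1962).

Guarantees for this task are stated in terms of reward gaps, and in a large market those gaps are tiny. With independent uniform utilities, the minimum gap $\Delta_{\min}$ has order $n^{-3}$, so the standard bound $n/\Delta_{\min}^2$ is $n^7$. Athanasopoulos, George and Dimitrakakis (2026) showed that many comparisons can be left unresolved. Their algorithm stops once every completion of the learned partial preferences has the same optimal stable matching, and their simulations show large savings on random instances.

This leaves open how much partial preferences can save in a typical market, and how much more is saved if a few pairs may be wrong. We settle both questions up to logarithmic factors. With $n^\alpha$ sampled matchings, the smallest achievable number of wrongly matched players is as follows.

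| Budget $n^\alpha$ | Wrongly matched players |
|---|---|
| $\alpha<2$ | $(1-o(1))n$ |
| $2<\alpha<4$ | $n^{3/2-\alpha/4+o(1)}$ |
| $\alpha>4$ | $0$ |

Thus 99% of the matching can be certified after about $n^2$ rounds, whereas all of it takes about $n^4$. Reaching $\sqrt n$ errors is already as hard as exact identification.

### 1.1 Related work

Bandit learning of stable matchings began with Das and Kamenica (2005). Liu, Mania and Jordan (2020) and Kong and Li (2023) bound player-optimal regret through minimum gaps. Basu (2025) replaces these by a gap based on super stability. Pagare, Bandyopadhyay and Juneja (2025) study fixed markets with a unique stable matching as $\delta\to0$.

Our starting point is Athanasopoulos et al. (2026), who brought the pervasive stable matchings of Rastegari et al. (2014) into pure exploration. We adopt their feedback model, their use of matching covers, and their principle of stopping on partial preferences. Their bounds concern exact identification of a fixed instance. Our lower bound shows that no method for exact identification can beat $n^{4-o(1)}$ on random markets.

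The study of random stable matchings goes back to Wilson (1972), Knuth (1976) and Pittel (1992). Our counting argument uses Knuth's integral method, which Lennon and Pittel (2009) applied to pairs of matchings. Ashlagi, Kanoria and Leshno (2017) show that balanced markets are fragile, since one additional agent can reverse the proposers' advantage.

Robustness to noise has been studied experimentally by Boehmer and Boehmer (2024). Ahlberg, Deijfen and Sfragara (2024) prove robustness under random resampling when both ends of a pair share one cost. A stopping rule needs more than robustness to a random perturbation. It must control all completions at once, including those chosen with full knowledge of the market.

### 1.2 Contributions

- **Approximate pervasiveness.** In a random market, all preference profiles consistent with accurate estimates have nearly the same optimal stable matching (Theorem 4.2).
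- **Elimination algorithm.** We give an algorithm that is correct on every instance and samples $\widetilde O(\min\{n^2/\varepsilon^4,n^4\})$ matchings on random markets (Theorem 5.1).
- **Lower bound.** No algorithm improves on this by more than logarithmic factors, even if it knows the prior and certifies nothing (Theorem 6.1).

Sections 2 and 3 set up the problem. Sections 4–6 state the results, and the Appendix contains their proofs.

## 2 Background

There are $n$ players $\mathcal P$ and $n$ arms $\mathcal A$. A *profile* $F$ gives each agent a strict ranking of the other side, and every partner is acceptable. A matching is *stable* if no player and arm prefer each other to their assignments.

The player-proposing Gale–Shapley (GS) algorithm returns the stable matching $m^\star(F)$ that is best for every player. Its set of proposals does not depend on their order (McVitie and Wilson, 1971). Both facts remain true when only some pairs are allowed.

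We compare matchings by
$$d(m,m')=|\{p\in\mathcal P: m(p)\ne m'(p)\}|.$$

### 2.1 Stable Matching from Partial Preferences

A *partial profile* $P$ is a set of pairwise comparisons made by the agents. A *completion* of $P$ is a profile that respects all of them.

**Definition 2.1 ($\varepsilon$-pervasive matching).** A matching $m$ is *$\varepsilon$-pervasive* for $P$ if $d(m,m^\star(F))\le\varepsilon n$ for every completion $F$ of $P$.

For $\varepsilon=0$ this is the notion of Rastegari et al. (2014). If $P$ has no completion, the condition holds vacuously.

## 3 Learning Problem

Each pair $(p,a)$ has unknown mean utilities $\mu_{p,a}$ and $\mu_{a,p}$. They induce a strict true profile with optimal stable matching $m^\star$. In each round the algorithm selects a matching and observes one reward for each matched agent. Rewards are independent, and each comes from a fixed $1$-sub-Gaussian distribution with the corresponding mean.

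**Definition 3.1.** An algorithm is *$(\varepsilon,\delta)$-correct* if, on every instance, it stops almost surely and returns $\hat m$ with $\Pr(d(\hat m,m^\star)\le\varepsilon n)\ge1-\delta$.

**Definition 3.2 (Random market).** Fix $\phi\ge1$. In a *random market*, the $2n^2$ mean utilities are i.i.d. on $[0,1]$, with a distribution function $G$ whose density lies in $[1/\phi,\phi]$.

We work with the *costs* $x_{pa}=1-G(\mu_{p,a})$ and $y_{pa}=1-G(\mu_{a,p})$. They are independent and uniform on $[0,1]$, and smaller is better. Put
$$L=\ln n,\qquad \ell=\lceil L^3\rceil,\qquad \xi=\ell/n,\qquad E=\{(p,a):x_{pa}\le\xi\},$$
and let
$$T_n(\varepsilon)=\min\{n^2/\varepsilon^4,\ n^4\},\qquad T_n(0)=n^4 .$$

The notation $\widetilde O$ hides powers of $L$, and constants may depend on $\phi$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$. All parameters other than $\phi$ may depend on $n$.

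## 4 Approximately Pervasive Matchings

We first describe the information that the algorithm will collect.

**Definition 4.1.** A profile $F$ is *$\eta$-accurate* if the following hold in $F$.

- (a) For $(p,a),(p,b)\in E$ with $x_{pa}<x_{pb}-\eta/n$, player $p$ prefers $a$ to $b$.
- (b) For $(p,a),(q,a)\in E$ with $y_{pa}<y_{qa}-\eta$, arm $a$ prefers $p$ to $q$.
- (c) If $x_{pa}\le\xi/2$ and $x_{pb}>\xi$, then $p$ prefers $a$ to $b$.

**Theorem 4.2.** *In a random market:*

1. *If $1/n\le\eta\le1$, then w.h.p. every $\eta$-accurate profile $F$ satisfies $d(m^\star(F),m^\star)\le L^{15}n\sqrt\eta$.*
2. *If $\eta\le 1/(nL^7)$, then w.h.p. every $\eta$-accurate profile $F$ satisfies $m^\star(F)=m^\star$.*

**Remark 4.3.** No comparable bound holds in terms of the number of agents whose rankings change. With probability at least $1/e-o(1)$, moving a single arm to the top of a single player's ranking changes at least $n/\ell-1$ pairs (Appendix A).

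The proof has three parts. First, any two almost stable matchings are nearly comparable in the players' order. Second, merging sets of proposals along a binary tree gives envelopes that cover exponentially many completions at a logarithmic loss. Third, GS ends when its last arm receives a proposal. We build the envelopes without that arm, and use its independent costs to show that all completions end at nearly the same total cost.

## 5 Elimination Algorithm

### 5.1 Algorithm and Sample Complexity

By Kőnig's edge-colouring theorem, a set of pairs with maximum degree $\Delta$ is covered by $\Delta$ matchings. We use such covers in a phased version of successive elimination (Even-Dar, Mannor and Mansour, 2006). Let $\lambda_j=2\ln(8n^2j^2/\delta)$.

> **Algorithm 1.** Input: $\varepsilon,\delta$. Initially $P=\emptyset$ and all pairs are active. In phase $j=1,2,\dots$:
>
> 1. Using minimum matching covers, sample each active pair $4^j$ times and each inactive pair $2^j$ times.
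> 2. Around each empirical mean of this phase, form an interval of radius $\sqrt{\lambda_j/s}$, where $s$ is its number of samples.
> 3. For each agent, add to $P$ every comparison whose two intervals are disjoint.
> 4. Deactivate $(p,a)$ if $P$ places at least $2\ell$ arms above $a$ for $p$.
> 5. If $P$ has an $\varepsilon$-pervasive matching, return one.

**Theorem 5.1.** *Algorithm 1 is $(\varepsilon,\delta)$-correct. For $\varepsilon\in[0,1/2]$, a random market w.h.p. has the following property. For every $\delta\in(0,1)$, with probability at least $1-\delta$ over the rewards, the algorithm stops after*
$$\widetilde O\big(T_n(\varepsilon)\ln(e/\delta)\big)$$
*matchings.*

**Remark 5.2.** Step 5 can be decided by enumeration, but we do not know a polynomial-time test for $\varepsilon>0$. A platform that trusts the prior can omit the test, stop at the deterministic phase $j^\star$ of Appendix D, and run GS on any completion. This variant runs in polynomial time. On random markets it has the same sample bound and error probability $\delta+o(1)$.

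### 5.2 Regret Analysis

Let $R_\varepsilon(T)$ count the rounds $t\le T$ in which the selected matching $m_t$ has $d(m_t,m^\star)>\varepsilon n$. For $\varepsilon=0$ this is the regret used by Athanasopoulos et al. (2026).

Run Algorithm 1 with $\delta=1/T$ and then commit to its output. By Theorem 5.1, w.h.p. over the market,
$$\mathbb E R_\varepsilon(T)\le\min\{T,\ \widetilde O(T_n(\varepsilon)\ln (eT))\}.$$
Conversely, applying Theorem 6.1 below to each $m_t$ shows that every policy has regret at least $(1-o(1))\min\{T,T_n(\varepsilon)/L^{36}\}$, averaged over random markets with Gaussian rewards.

## 6 Lower Bound

**Theorem 6.1.** *Consider a random market with Gaussian rewards of variance one, and let $\varepsilon\in[0,1/2]$. Any algorithm, even one that knows $G$, has probability $o(1)$ of stopping within $T_n(\varepsilon)/L^{36}$ rounds and returning $\hat m$ with $d(\hat m,m^\star)\le\varepsilon n$. The probability is over the market and the run, and the bound is uniform over algorithms.*

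After $T$ rounds, roughly $n^2/\sqrt T$ players cannot order their two best arms. We redraw these comparisons from the posterior and show that the optimal stable matching moves by roughly $n(n^2/T)^{1/4}$ pairs.

## 7 Conclusion

Up to logarithmic factors, learning the optimal stable matching of a random market takes $\min\{n^2/\varepsilon^4,n^4\}$ matchings. Reasoning over all completions of partial preferences attains this rate. At constant confidence, a guarantee valid on every instance therefore costs only logarithmically more samples than the best Bayesian guess.

The result determines polynomial exponents, and our powers of $\ln n$ are large. It remains open to sharpen them, to test approximate pervasiveness efficiently on typical inputs, and to treat unbalanced or correlated markets.

## Appendix Outline

Appendix A collects basic facts, and Appendix B proves a counting lemma used in both bounds. Appendices C, D and E prove Theorems 4.2, 5.1 and 6.1. In statements about random markets, $n$ is large and all costs are positive and distinct, as they are almost surely.

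## A Basic Properties of Random Markets

**Lemma A.1.** *The following hold w.h.p.*

- **(R1)** *Every agent has fewer than $2\ell$ pairs in $E$, and at most $4nz$ pairs with $x_{pa}\le z$ for every $z\ge\xi$. Every player has at least $\ell/4$ arms of cost at most $\xi/2$, and at least $2\ell$ arms of cost at most $4\xi$.*
- **(R2)** *$x_{p,m^\star(p)}\le\xi/2$ for every $p$.*
- **(R3)** *$\sum_px_{p,m^\star(p)}\ge L-\ln L$.*

*Proof.* (R1) follows from Chernoff bounds and a union bound over agents and dyadic values of $z$. Pittel (1992) proved that, under uniformly random preferences, the largest rank that a proposer gives to its partner in $m^\star$ is $O(L^2)$ w.h.p. With (R1) this gives (R2).

For (R3) we use a continuous form of Wilson's coupon-collector argument. The variables $e_{pa}=-\ln(1-x_{pa})$ are standard exponentials. Let the players enter one at a time. The free player raises its level at unit speed and proposes to $a$ on reaching $e_{pa}$. By memorylessness, while $i$ arms have no proposal, the next of them is reached at rate $i$.

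The total duration $\sum_p e_{p,m^\star(p)}$ is therefore distributed as the maximum of $n$ standard exponentials. It exceeds $L-\frac12\ln L$ with probability at least $1-e^{-\sqrt L}$. Now use (R2) and the inequality $x\ge-(1-\xi)\ln(1-x)$ for $x\le\xi$. ∎

**Proof of Remark 4.3.** When the last player enters, exactly one arm has no proposal. The remaining duration is at least $1$ with probability $1/e$. Under (R2) every level stays below $\xi$, so at least $1/\xi$ players then move. If the last player instead ranks that arm first, GS stops at once and no other player moves. ∎

## B Two Matchings in One Market

For a possibly partial matching $M$, let $X_p=x_{p,M(p)}$ and $Y_a=y_{M(a),a}$, with the value $0$ for unmatched agents. Call $M$ *admissible* if $M\subseteq E$ and no pair $(p,a)$ has both $x_{pa}<X_p$ and $y_{pa}<Y_a$. The second condition says that no two matched agents block $M$.

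For admissible $M,M'$, put
$$u_0=\sum_p\min(X_p,X'_p),\qquad u_1=\sum_p(X_p-X'_p)_+,\qquad u_2=\sum_p(X'_p-X_p)_+ .$$
Define $v_0,v_1,v_2$ in the same way from $Y,Y'$. Then $u_0+u_1+u_2\le\ell$ and $v_0+v_1+v_2\le n$.

Label the player end of a pair $(p,a)\in M\cup M'$ by

- $1$, if the pair is in $M$ and $X_p>X'_p$;
- $2$, if the pair is in $M'$ and $X'_p>X_p$;
- $0$, otherwise.

Label the arm end likewise, and let $N_{ij}$ count the pairs with player label $i$ and arm label $j$. Only the cells $\mathcal C=\{00,01,10,11,02,20,22\}$ occur.

A pair labelled $00$ that belonged to only one matching would block the other. Hence $N_{00}=|M\cap M'|$. Among the players matched in both matchings, exactly $N_{01}$ have $X_p<X'_p$ and exactly $N_{02}$ have $X_p>X'_p$.

Let $s_1,s_2$ count the players matched only in $M$ and only in $M'$, and let $s_1',s_2'$ count such arms. Counting the ends labelled $1$ and $2$ gives
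$$\begin{aligned}N_{10}+N_{11}&=N_{02}+s_1,& N_{20}+N_{22}&=N_{01}+s_2,\\ N_{01}+N_{11}&=N_{20}+s_1',& N_{02}+N_{22}&=N_{10}+s_2'.\end{aligned}$$
With $2\kappa=s_1+s_2+s_1'+s_2'$, it follows that
$$N_{11}+N_{22}=\kappa,\qquad |N_{20}-N_{01}|\le2\kappa,\qquad |N_{10}-N_{02}|\le2\kappa. \tag{1}$$

Let $H(N,\lambda)=N\ln(N/\lambda)-N+\lambda$, with $H(0,\lambda)=\lambda$. The inequality $\ln z\ge1-1/z$, applied at $z=\sqrt{N/\lambda}$, gives $H(N,\lambda)\ge(\sqrt N-\sqrt\lambda)^2$. Thus
$$H(N,\lambda)\le s\quad\Longrightarrow\quad N\le2\lambda+2s\ \text{ and }\ \lambda\le2N+2s. \tag{2}$$

**Lemma B.1.** *Fix sets of agents $V,V'$ and $s>0$. With probability at least $1-e^{3\ell-s/2}$, all admissible $M,M'$ covering exactly $V,V'$ satisfy $\sum_{ij\in\mathcal C}H(N_{ij},u_iv_j)\le s$.*

*Proof.* We bound the expected number of violating pairs $(M,M')$. Fix a table $(N_{ij})$, with row sums $r_i$ and column sums $c_j$.

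**Configurations.** The $r_0$ players matched in both matchings each have one end labelled $0$. Distributing these ends among the cells $00,01,02$ determines which players have an end labelled $1$ or $2$. Distribute those ends among their cells too. This gives $\prod r_i!/\prod N_{ij}!$ choices. Do the same for the arms, and then pair the ends within each cell. The number of labelled configurations is at most
$$\frac{\prod_ir_i!\,\prod_jc_j!}{\prod_{\mathcal C}N_{ij}!}.$$

**Costs on $M\cup M'$.** Give each player end one positive variable, namely $\min(X_p,X'_p)$ for label $0$ and $|X_p-X'_p|$ otherwise. This parametrizes the $x$-costs with unit Jacobian. The variables with label $i$ sum to $u_i$, and occupy volume at most $u_i^{r_i-1}du_i/(r_i-1)!$. If $r_i=0$, then $u_i=0$ and this factor is absent. The arms are treated in the same way.

**Other pairs.** For every other pair, the point $(x_{pa},y_{pa})$ must avoid
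$$\big([0,X_p)\times[0,Y_a)\big)\cup\big([0,X'_p)\times[0,Y'_a)\big).$$
Summed over all $n^2$ pairs, the areas of these regions equal
$$(u_0+u_1)(v_0+v_1)+(u_0+u_2)(v_0+v_2)-u_0v_0=\sum_{\mathcal C}u_iv_j .$$
The pairs of $M\cup M'$ contribute at most $2n\xi=2\ell$. So the avoidance probability is at most $\exp(2\ell-\sum_{\mathcal C}u_iv_j)$.

Multiplying the three factors, the expected number of violating pairs with this table is at most
$$e^{2\ell}\int Q\prod_{r_i>0}\frac{r_i\,du_i}{u_i}\prod_{c_j>0}\frac{c_j\,dv_j}{v_j},\qquad Q=\prod_{\mathcal C}\frac{e^{-u_iv_j}(u_iv_j)^{N_{ij}}}{N_{ij}!}.$$
The integral is over the violating values, with each variable in $(0,n]$.

Each factor of $Q$ is a Poisson probability. Since $N!\ge(N/e)^N$, we have $Q\le e^{-s}$ on the domain. A Poisson probability at a positive integer is at most the mean, so $Q\le nz$ for each of the at most six integration variables $z$. Therefore $Q\le e^{-s/2}\prod_z(nz)^{1/12}$, and the integral is at most $e^{-s/2}(12n^{7/6})^6$. There are at most $(n+1)^7$ tables, and $n^{O(1)}\le e^\ell$. ∎

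**Lemma B.2.** *Let $\ell\le k\le n/L^2$. W.h.p., all admissible $M,M'$ with at least $n-k$ pairs each satisfy*
$$\min(u_1,u_2)=O\big(\ell\sqrt{kL/n}\big),\qquad d(M,M')\le2n(u_1+u_2)+O(kL).$$

*Proof.* Apply Lemma B.1 with $s=10kL$, and take a union bound over the at most $(n+1)^{4k}$ choices of $V,V'$. Then (2) holds in every cell, and $\kappa\le2k$. By (1),
$$u_1v_1=O(s),\qquad u_2v_0\le2N_{20}+2s\le 2N_{01}+O(s)\le4u_0v_1+O(s).$$
Multiplying the second bound by $u_1$ gives $u_1u_2v_0=O(\ell s)$.

Counting the arms matched in both matchings gives
$$n-2k\le N_{00}+N_{10}+N_{20}\le2\ell v_0+6s,$$
so $v_0\ge n/(4\ell)$. Hence $u_1u_2=O(\ell^2s/n)$, which proves the first claim. For the second,
$$d(M,M')\le N_{01}+N_{02}+2k\le N_{10}+N_{20}+O(k)\le2(u_1+u_2)v_0+O(s).\qquad∎$$

## C Analysis of Section 4

### C.1 Ambiguous agents

For $W\subseteq\mathcal A$, let $E^W$ consist of the pairs of $E$ whose arm is outside $W$.

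- A player is *ambiguous for $W$* if two of its pairs in $E^W$ have $x$-costs within $\eta/n$.
- An arm is *ambiguous* if two of its pairs in $E$ have $y$-costs within $\eta$.
- A player is *clear for $W$* if it is not ambiguous for $W$ and has no pair in $E^W$ with an ambiguous arm.

Let $D$ be the set of players that are not clear for $\emptyset$. Players outside $D$ are clear for every $W$. In an $\eta$-accurate profile, a clear player ranks its pairs in $E^W$ correctly, and the arms of those pairs rank their pairs in $E$ correctly.

For $W=\emptyset$, a player is ambiguous with probability at most $\ell\eta$, and an arm with probability at most $\ell^2\eta$. So the expected number of ambiguous agents is at most $2n\ell^2\eta$.

**Proof of Theorem 4.2(2).** This expectation is $o(1)$, so w.h.p. no agent is ambiguous. By (R2), the true GS run only uses proposals of cost at most $\xi/2$. By (a)–(c), it is then also the run for every $\eta$-accurate profile. ∎

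Part 1 is trivial if $\eta>L^{-30}$, so assume from now on that $1/n\le\eta\le L^{-30}$. Set
$$K=\lceil n\eta\ell^4\rceil,\qquad k=3\ell K .$$
Let $\mathcal G$ be the event that (R1)–(R3) hold, that $|D|\le K$, and that the conclusion of Lemma B.2 holds for this $k$. Under (R1) each ambiguous agent puts at most $2\ell$ players into $D$. Markov's inequality therefore shows that $\mathcal G$ holds w.h.p.

Choose $\rho=CL^{11}\sqrt\eta$, with $C$ so large that $k\xi$, $\eta$ and the bound on $\min(u_1,u_2)$ in Lemma B.2 are each at most $\rho/4$. Note that $L^3\rho=o(1)$.

### C.2 Envelopes

Fix a player $p_0$ once and for all, and let $|W|\le2\ell$. We regard a set $S\subseteq E^W$ as a set of proposals. A pair is *held* in $S$ if it has the smallest $y$-cost among its arm's pairs in $S$. A player's *last* pair is its pair of largest $x$-cost in $S$. Let $X_p(S)$ be that cost, or $0$ if there is none, and let
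$$w(S)=\sum_pX_p(S).$$

Suppose that every clear player's pairs in $S$ form an initial segment of its true list in $E^W$. We then call $S$

- *justified*, if no clear player has a held pair other than its last, and all but at most $2K$ arms of $\mathcal A$ have a pair in $S$;
- *settled*, if the last pair of every clear player $p\ne p_0$ exists and is held, apart from at most $K$ exceptional players whose whole lists in $E^W$ lie in $S$.

A player is *regular* in $S$ if it is clear and its last pair is its unique held pair. Let $M(S)$ consist of the held pairs of the regular players.

**Lemma C.1.** *On $\mathcal G$, the following hold for all such $W$ and all $t$.*

1. *Unions of justified sets are justified, and intersections of settled sets are settled.*
2. *If $S$ is justified or settled, then $M(S)$ is admissible and has at least $n-k$ pairs. For any two such sets,*
$$\|(X(S)-X(S'))_+\|_1\le(w(S)-w(S'))_++\rho/2. \tag{3}$$
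3. *The union of any nonempty family of justified sets with $w\le t$ has $w\le t+3L\rho$. The intersection of any nonempty family of settled sets with $w\ge t$ has $w\ge t-3L\rho$.*

*Proof.* (1) In a union of two sets, a clear player has the longer of its two segments. A pair that is not held stays so when proposals are added, which proves the first claim.

In an intersection, a clear player has the shorter segment, and a held pair stays held when other proposals are removed. Suppose that a clear player $p\ne p_0$ has no held last pair in the intersection. Then $p$ is exceptional in a set with the shorter segment. That segment is its whole list, so the two segments agree and $p$ is exceptional in both sets.

(2) Suppose that $p$ and $a$ are matched in $M(S)$ and $x_{pa}<X_p(S)$. Then $(p,a)\in S$, so $a$ prefers its held pair. Thus $M(S)$ is admissible.

A justified set has at least $n-2K$ held pairs. At most $2\ell K$ of them belong to players in $D$, and the rest belong to regular players. In a settled set, at least $n-2K-1$ clear players have a held last pair. There are at most $n$ held pairs, so at most $2K+1$ of these players have another one. In both cases $|M(S)|\ge n-k$.

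Hence $X(S)$ dominates the cost vector of $M(S)$ and exceeds it by at most $k\xi$ in total. By Lemma B.2, the positive or the negative part of $X(S)-X(S')$ has norm at most $\rho/2$. The two norms differ by $w(S)-w(S')$, which gives (3).

(3) By (3),
$$w(S\cup S')\le\max\{w(S),w(S')\}+\rho,\qquad w(S\cap S')\ge\min\{w(S),w(S')\}-\rho .$$
The second bound includes a loss of $K\xi$ for the players that are not clear. The union or intersection of a family equals that of at most $n^2$ of its members, one for each pair. Merge these members along a balanced binary tree, whose depth is at most $3L$. By part 1, the two bounds apply at every node. ∎

Let $U$ be the union of all justified sets with $w\le t$. Let $I$ be the intersection of all settled sets with $w\ge t-\rho$. When the respective family is nonempty, define
$$Z_p^W(t)=\begin{cases}X_p(U)+\eta/n&\text{if $p$ is regular in }U,\\ \xi&\text{otherwise,}\end{cases}\qquad z_p^W(t)=\big(X_p(I)-\eta/n\big)_+ .$$
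**These vectors depend only on the costs of pairs whose arm is outside $W$.** On $\mathcal G$, whenever they are defined, Lemma C.1 gives
$$\sum_pZ_p\le t+4L\rho,\qquad \sum_pz_p\ge t-4L\rho,\qquad \sum_p(Z_p-z_p)_+\le7L\rho. \tag{4}$$
For the last bound, apply (3) to $U$ and $I$, using $w(U)-w(I)\le(6L+1)\rho$, and add $2\eta+k\xi$.

### C.3 Every run lies between the envelopes

For an $\eta$-accurate profile $F$, run GS allowing only the pairs of $E$. Let $S_F$ be the set of proposals and $M_F$ the resulting matching.

On $\mathcal G$, the matching $M_F$ has at least $n-K$ pairs. Indeed, by (R2) the restricted run for the true profile matches everyone. Once $D$ is removed, $F$ and the true profile give the same restricted market. Adding a player raises the size of the GS matching by $0$ or $1$, as one sees by letting that player enter last.

**Lemma C.2.** *On $\mathcal G$, let $F$ be $\eta$-accurate with $w(S_F)\le t$, and let $|W|\le2\ell$. Then $S_F\cap E^W$ is justified. Moreover, every $(p,a)\in S_F$, including those with $a\in W$, has $x_{pa}\le Z_p^W(t)$.*

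*Proof.* A clear player proposes along $E^W$ in its true order, and is rejected there only in favour of truly better players. At most $K+2\ell\le2K$ arms have no pair in $S_F\cap E^W$. So this set is justified, and it lies in $U$.

The second claim is immediate if $p$ is not regular in $U$. Otherwise let $(p,b)$ be its held pair in $U$. If $x_{pa}>x_{pb}+\eta/n$, then by (a) player $p$ proposed to $b$ before $a$ and was rejected. So $b$ has a truly better proposal in $U$, a contradiction. ∎

**Lemma C.3.** *On $\mathcal G$, let $F$ be $\eta$-accurate with $w(S_F)\ge t$. Then there is an arm $a$ such that $z^{\{a\}}(t)$ is defined and $x_{pa}\ge z_p^{\{a\}}(t)$ for all $p$.*

*Proof.* We construct an arm $a$ and a set $S\subseteq S_F$ with three properties:

- each player's pairs in $S$ form an initial segment of its $F$-list in $E$;
- $S$ has no pair at $a$ and is settled for $W=\{a\}$;
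- $w(S)\ge w(S_F)-\rho$.

This suffices. These properties give $I\subseteq S$, and if $x_{pa}<X_p(I)-\eta/n$, then (a) would force $(p,a)\in S$.

If $M_F$ is not perfect, take $S=S_F$ and any unmatched arm $a$. The unmatched players, at most $K$ in number, have exhausted their lists.

Otherwise we follow a vacancy chain (Blum, Roth and Rothblum, 1997). Starting from $p_0$, put $a_i=M_F(p_i)$. If $a_i$ rejected anyone, let $p_{i+1}$ be the rejected player it ranks highest in $F$.

No player repeats, because a repetition would give a stable improvement cycle (Erdil and Ergin, 2008). To see this, assign each $a_i$ on the cycle to $p_{i+1}$. All players weakly gain, and those on the cycle gain strictly. A player who prefers an arm to its new partner was rejected by that arm, and every arm has a partner at least as good as everyone it rejected. The new matching is thus stable in the restricted market, which contradicts the optimality of $M_F$.

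The chain therefore ends at an arm $a=a_h$ whose only proposer is $p_h$. Obtain $S$ by deleting $(p_0,a_0)$ and, for $1\le i\le h$, all proposals that $p_i$ made after proposing to $a_{i-1}$. Then $p_i$ is the $F$-best remaining proposer of $a_{i-1}$, and $a$ has no proposer. This gives the first two properties.

For $1\le i\le h$, put $\gamma_i=x_{p_ia_i}-x_{p_ia_{i-1}}\in(0,\xi]$ if $p_i\notin D$, and $\gamma_i=0$ otherwise. With $\Gamma=\sum_i\gamma_i$, we have
$$w(S_F)-w(S)\le\Gamma+(K+1)\xi .$$
Choose $g\in\{0,\dots,h\}$ such that $\sum_{i<g}\gamma_i$ and $\sum_{i>g}\gamma_i$ are both at least $\Gamma/2-\xi$. Form two matchings from $M_F$:

- in the first, unmatch $p_0$ and move $p_i$ to $a_{i-1}$ for $1\le i\le g$;
- in the second, unmatch $p_g$ and move $p_i$ to $a_{i-1}$ for $g<i\le h$.

By the argument used for cycles, neither has an $F$-blocking pair in $E$ between matched agents. After the players of $D$ are removed, both are therefore admissible, with at least $n-K-1$ pairs. For these two matchings, $\min(u_1,u_2)\ge\Gamma/2-\xi$. Lemma B.2 gives $\Gamma\le\rho/2+2\xi$, and so $w(S_F)-w(S)\le\rho$. ∎

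### C.4 Proof of Theorem 4.2(1)

All profiles below are $\eta$-accurate. In Steps 1–3 we condition on the data that determine the envelopes, and we restrict attention to data for which the required bounds in (4) hold. This covers $\mathcal G$. We never condition on $\mathcal G$ itself, so the remaining costs stay independent and uniform.

**Step 1: all runs have small total cost.** By Lemma C.3 and (4),
$$\Pr(\mathcal G,\ \exists F:w(S_F)\ge2L)\le n\,e^{-2L+4L\rho}=o(1).$$

**Step 2: the restriction to $E$ is harmless.** Fix a player $p$, condition on its $x$-costs, and let $W=\{a:x_{pa}\le\xi/2\}$. By (R1) we may assume that $\ell/4\le|W|\le2\ell$. Condition also on all costs at arms outside $W$. This determines $Z=Z^W(2L)$, and by Step 1 and (4) we may assume that $\sum_qZ_q\le3L$.

Call $a\in W$ *safe* if $y_{pa}\le1/L$ and no $q\ne p$ has both $x_{qa}\le Z_q$ and $y_{qa}\le2/L$. The arms of $W$ are safe independently, each with probability at least
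$$\frac1L\prod_q(1-2Z_q/L)\ge\frac{e^{-7}}L .$$
So $p$ lacks a safe arm with probability $e^{-\Omega(L^2)}$, and w.h.p. every player has one.

By Lemma C.2, condition (b) and $\eta\le1/L$, a safe arm rejects $p$ in no run. By (c), it precedes every arm outside $E$ in $p$'s ranking. Hence w.h.p. every restricted run is also an unrestricted run. That is, $M_F=m^\star(F)$ for every $F$, and this matching is perfect. Let $\mathcal G'$ be the intersection of this event with $\mathcal G$.

**Step 3: all runs have nearly the same total cost.** Let $B_t$ be the event that $w(S_F)\le t\le w(S_{F'})$ for some profiles $F,F'$. On $\mathcal G'\cap B_t$, Lemma C.3 applied to $F'$ gives an arm $a$ with $x_{pa}\ge z_p^{\{a\}}(t)$ for all $p$. This arm receives a proposal under $F$. So Lemma C.2 gives $x_{pa}\le Z_p^{\{a\}}(t)$ for some $p$.

For a fixed arm $a$, the conditional probability of both properties is at most
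$$\sum_p(Z_p-z_p)_+\prod_{q\ne p}(1-z_q)\le7L\rho\,e^{-t+4L\rho+\xi}.$$
Therefore $\Pr(\mathcal G'\cap B_t)=O(nL\rho\, e^{-t})$.

Take the grid $t_i=L-\ln L+iL^3\rho$ for $i\ge0$. Then
$$\sum_i\Pr(\mathcal G'\cap B_{t_i})=O\Big(\frac{L^2\rho}{L^3\rho}\Big)=o(1).$$
So w.h.p. the interval spanned by the values $w(S_F)$ contains no grid point. By (R3), it contains a value at least $t_0$. Its length is therefore at most $L^3\rho$.

**Step 4: conclusion.** Take $W=\emptyset$, and let $F^\circ$ be the true profile. The admissible matchings $M(S_F)\subseteq m^\star(F)$ and $M(S_{F^\circ})\subseteq m^\star$ each omit at most $k$ pairs. By (3) and Step 3, they satisfy $u_1+u_2=O(L^3\rho)$. Lemma B.2 now gives, simultaneously for all $F$,
$$d(m^\star(F),m^\star)=O(nL^3\rho+kL)=O(L^{14}n\sqrt\eta).\qquad∎$$

## D Proof of Theorem 5.1

**Correctness.** An interval of phase $j$ misses its mean with probability at most $\delta/(4n^2j^2)$. So all intervals are valid with probability at least $1-\delta$. On that event the true profile is a completion of $P$, and the output is within distance $\varepsilon n$ of $m^\star$.

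By the Borel–Cantelli lemma, the intervals of all sufficiently late phases are valid almost surely. Their radii tend to zero, so $P$ eventually contains every true comparison. It then has at most one completion, and the algorithm stops.

**Sample complexity.** Put $\eta=\varepsilon^2L^{-30}$ if this is at least $1/n$, and $\eta=1/(nL^7)$ otherwise. In both cases $n^2/\eta^2=\widetilde O(T_n(\varepsilon))$. Assume that (R1) and the conclusion of Theorem 4.2 hold, and that all intervals are valid.

A player's $2\ell$ best arms are never deactivated. They include all of its arms in $E$, and their costs are at most $4\xi$. Let $\sigma_j=4\phi\,2^{-j}\sqrt{\lambda_j}$. In phase $j$, an agent orders any two of its active pairs whose costs to it differ by more than $\sigma_j$.

It follows that every pair still active after phase $j$ has $x_{pa}\le4\xi+\sigma_j$. By (R1) and Kőnig's theorem, phase $j+1$ uses at most
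$$2^{j+1}n+4^{j+1}\cdot4n(4\xi+\sigma_j)=O\big(4^j\ell+2^jn\sqrt{\lambda_j}\big)$$
matchings. The first phase uses $4n$.

Let $j^\star$ be the first phase with $\sigma_j\le\eta/n$. Then $\lambda_{j^\star}=O(\ln(n/\delta))$ and $4^{j^\star}=O(n^2\lambda_{j^\star}/\eta^2)$. The phases up to $j^\star$ thus use $O(\ell n^2\eta^{-2}\ln(n/\delta))$ matchings in total.

After phase $j^\star$, every completion of $P$ satisfies (a) and (b). Suppose that some completion violates (c) for $p,a,b$. Given $p$ and $a$, choose such an arm $b$ of least cost. The pair $(p,b)$ was inactive in phase $j^\star$, since otherwise the gap of more than $\xi/2\ge\sigma_{j^\star}$ would have been resolved. So $P$ places $2\ell$ arms above $b$, and one of them, say $c$, has $(p,c)\notin E$. Since $x_{pc}<x_{pb}$, the completion ranks $a$ above $c$, and hence above $b$. This is a contradiction.

Every completion is thus $\eta$-accurate. By Theorem 4.2, $m^\star$ is $\varepsilon$-pervasive, and the algorithm stops by phase $j^\star$. ∎

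## E Proof of Theorem 6.1

An algorithm with $T$ rounds sees at most $T$ rewards from each distribution. We give it the first $T$ rewards from all $2n^2$ distributions, which can only help.

**Lemma E.1.** *If $T=\lfloor n^2/L^8\rfloor$, then $d(\hat m,m^\star)=n-o(n)$ w.h.p.*

*Proof.* The function $g(x)=G^{-1}(1-x)$ is decreasing and $\phi$-Lipschitz, with $g(0)=1$. Given the data, $x_{pa}$ has density $f(x)\propto\exp(-T(g(x)-\bar\mu)^2/2)$, where $\bar\mu$ is the corresponding empirical mean. W.h.p. every empirical mean is at most $1+3\sqrt{L/T}$.

Put $\sigma=(TL)^{-1/2}$. On that event, for $0\le u\le v\le\sigma$,
$$\ln\frac{f(u)}{f(v)}=\frac T2\big(g(u)-g(v)\big)\big(2\bar\mu-g(u)-g(v)\big)\le3\phi+\phi^2/L .$$
So every pair has posterior probability $O(\xi/\sigma)=O(L^{-1/2})$ of lying in $E$. Hence $\mathbb E|\hat m\cap E|=o(n)$, whereas $m^\star\subseteq E$ w.h.p. by (R2). ∎

**Lemma E.2.** *There is a constant $c>0$ such that, if $n^2\le T\le n^4/L^{28}$, then w.h.p.*
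$$d(\hat m,m^\star)>cL^{-5}n(n^2/T)^{1/4}.$$

*Proof.* **A second market.** Put $\sigma=1/(2\phi\sqrt T)$ and $\theta=L^{-5}$. Call a player $p$ *special* if exactly two arms have $x_{pa}\le1/n$, these two costs differ by at most $\sigma$, and both arms have $y_{pa}\le\theta$.

Players are special independently, with probability $\pi=\Theta(n\sigma\theta^2)$. In this proof let
$$K=n\pi=\Theta(\theta^2n^2/\sqrt T),$$
so that $\ell\le K=o(n)$. W.h.p. there are between $K/2$ and $2K$ special players.

Reveal the whole market $\nu$ to the algorithm, except for one bit per special player: which of its two arms has the smaller of the two costs. These bits are independent and uniform. Obtain $\nu'$ by redrawing them from their posterior given the rewards. Then $\nu$ and $\nu'$ are i.i.d. given the algorithm's information, and each is a random market.

For one bit, the two laws of the rewards have Kullback–Leibler divergence at most $T\phi^2\sigma^2=1/4$. By Pinsker's inequality, the Bayes error is at least $1/4$. If $q$ is the posterior probability of one value, the redrawn bit differs from the original with probability $\mathbb E[2q(1-q)]\ge\mathbb E\min(q,1-q)\ge1/4$. The posterior factorizes over players, so w.h.p. at least $K/10$ bits change.

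**Removing the special players.** Call a special player *contested* if, at one of its two arms $a$, another player $p'$ has $x_{p'a}\le\xi$ and $y_{p'a}\le\theta$. This property is the same in $\nu$ and $\nu'$. The expected number of contested players is at most $2\ell\theta K$, so w.h.p. there are at most $K/L$.

Assume (R2) in both markets. Then every proposal lies in $E$, so each uncontested special player gets its first choice in both markets. Let $M$ and $M'$ be the two optimal stable matchings with the pairs of the special players removed. The other players' costs agree in the two markets, and $M$ and $M'$ are admissible for those costs.

Consider an uncontested special player whose bit changed. Its first choice in $\nu$ is unmatched in $M$. That arm is matched in $M'$ unless a contested player takes it in $\nu'$. Since $|M|=|M'|$, the quantity $\kappa$ in (1) satisfies
$$K/20\le K/10-2K/L\le\kappa\le2K .$$

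**Applying Lemma B.1.** Condition on the set of special players and on all their $x$- and $y$-costs in both markets. The remaining costs have joint density at most $(1-\pi)^{-n}\le e^{2K}$ with respect to the uniform law.

In each market, the removed arms are the first choices of the special players, with at most $K/L$ exceptions. So the agents covered by $M$ and $M'$ form one of at most $(n^2+1)^{2K/L}\le e^{6K}$ pairs of sets determined by the conditioning. By Lemma B.1, outside an event of probability $e^{8K+3\ell-20K}=o(1)$,
$$H(N_{ij},u_iv_j)\le40K\quad\text{for every }ij\in\mathcal C .$$

By (1), after exchanging $M$ and $M'$ if necessary, $N_{11}\ge K/40$. Since $H(N,\lambda)\ge N\ln(N/\lambda)-N$, it follows that $u_1v_1=\Omega(K)$.

Let $d=d(M,M')$. If $d\le n/4$, then $N_{00}\ge n/2$, and (2) gives $u_0v_0=\Omega(n)$. Also $N_{01}\le d$, and $N_{10}\le d+4K$ by (1). Using (2) again,
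$$\Omega(nK)=(u_1v_1)(u_0v_0)=(u_1v_0)(u_0v_1)=O\big((d+K)^2\big).$$
As $K=o(n)$, we obtain $d=\Omega(\sqrt{nK})$. This also holds if $d>n/4$. So for a small enough $c$, the optimal stable matchings of $\nu$ and $\nu'$ are w.h.p. at distance more than $2R$, where $R=cL^{-5}n(n^2/T)^{1/4}$.

**Conclusion.** By conditional independence, Jensen's inequality and the triangle inequality,
$$\Pr\big(d(\hat m,m^\star)\le R\big)^2\le\Pr\big(\hat m\text{ is within $R$ of both optimal matchings}\big)=o(1).\qquad∎$$

**Proof of Theorem 6.1.** If $T_n(\varepsilon)/L^{28}\ge n^2$, apply Lemma E.2 with $T=\lfloor T_n(\varepsilon)/L^{28}\rfloor$. The error then exceeds $cL^2\varepsilon n\ge\varepsilon n$ w.h.p. Otherwise $T_n(\varepsilon)/L^{36}\le n^2/L^8$, and Lemma E.1 shows that the error exceeds $n/2\ge\varepsilon n$ w.h.p. ∎
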